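# Well-Foundedness of Recursive Relational Bayesian Networks: A Trichotomy by Arity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recursive relational Bayesian network over the natural numbers is given a semantics on condition that the dependencies among its ground atoms are well-founded. Jaeger (1998) asked whether this condition is decidable. We determine its place in the computability hierarchies for every arity of the recursively defined relation. We work in Jaeger's setting, where constraints mention only equality and successor, and dependencies are read off the syntax. The condition is decidable up to arity two, $\Pi^0_3$-complete for arity three, and $\Pi^1_1$-complete from arity four on. We also show that well-founded networks with maximum and noisy-or define, with the help of auxiliary relations, exactly the hyperarithmetical distributions.

## 1 INTRODUCTION

A finite Bayesian network is known to define a distribution as soon as its graph has been checked for cycles. Relational Bayesian networks (RBNs), introduced by Jaeger (1997), describe random relations on a domain of any size. In their recursive version an atom may depend on other atoms of the same relation. For example,

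$$F_r(t,v)\equiv \mathit{max}\{\!|\,0.9\,r(t',v)\mid t';\ s(t')=t\,|\!\}$$

says that a property of $v$ survives from one moment to the next with probability 0.9. Here $s$ is the successor function. If we change the constraint to $s(t)=t'$, the dependencies are still acyclic. On the natural numbers, however, every atom now waits for a later one, and there is no place to begin sampling. On infinite domains the test for cycles has to be replaced by a test for well-foundedness.

Jaeger (1998) proved that inference is undecidable for well-founded recursive networks over $(\omega,s)$, and left open whether well-foundedness itself is decidable. For unrestricted arity, a negative answer can be derived from known results on counter machines, by spending one argument on the control state and one on each counter. Relations in actual models have few arguments, though. With so few, there is no room for a control state, and the constraint language has no order, no addition and no test for zero.

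In this paper we settle the question for every arity. For unary and binary relations well-foundedness is decidable. For ternary relations it is $\Pi^0_3$-complete, and for all higher arities it is $\Pi^1_1$-complete. The ternary case takes most of the work. Three arguments suffice to simulate a counter machine. They even give a problem harder than termination of finitely branching programs, which lies in $\Pi^0_2$. Yet a geometric obstruction keeps the problem arithmetical, although an atom may have infinitely many parents.

Section 2 fixes the framework. Sections 3 and 4 prove the upper and lower bounds. Section 5 uses the construction for arity four to identify the distributions that well-founded networks with maximum and noisy-or can define.

## 2 THE BASIC FRAMEWORK

### 2.1 RECURSIVE NETWORKS

We follow Jaeger (1998), taking $\omega=\{0,1,\dots\}$. A *constraint* is a Boolean combination of equations $s^i(u)=s^j(v)$ between variables. *Probability formulas* are built from rational constants in $[0,1]$ and indicators $r(\boldsymbol v)$ by the operations

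$$F_1F_2+(1-F_1)F_3\qquad\text{and}\qquad \mathit{comb}\{\!|F_1,\dots,F_l\mid\boldsymbol w;\ c(\boldsymbol v,\boldsymbol w)|\!\}.$$

The second operation applies a combination function to the multiset of values of the $F_i$ at all $\boldsymbol w$ satisfying the constraint $c$. Maximum and noisy-or are extended to countable multisets by taking suprema, and are 0 on the empty multiset.

A *recursive RBN* is a finite directed acyclic graph of relation symbols. Each symbol $r$ carries a probability formula $F_r(\boldsymbol v)$ over $r$ and its parents.

**Definition 2.1** The atom $r(\boldsymbol d)$ *depends on* $r(\boldsymbol e)$ if some occurrence of $r$ in $F_r(\boldsymbol d)$ becomes $r(\boldsymbol e)$ under an assignment to the bound variables that satisfies the constraints of all enclosing combination functions. The formula $F_r$ is *well-founded* if there is no infinite sequence of $r$-atoms each of which depends on the next. A network is well-founded if all its formulas are. We write $\mathrm{WF}_k$ for the set of well-founded formulas $F_r$ with $r$ of arity $k$.

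This dependency relation is the one given by the existential formula *r-pa* of Jaeger (1997, 1998).

A well-founded network $N$ with maximum and noisy-or defines a distribution $P^N_\omega$ as follows. Draw independent uniform numbers $U_\alpha\in[0,1)$ for all ground atoms $\alpha$. By well-founded recursion, make $\alpha$ true iff $U_\alpha$ is less than the value of its probability formula.

**Theorem 2.2** $\mathrm{WF}_k$ is decidable for $k\le2$, $\Pi^0_3$-complete for $k=3$, and $\Pi^1_1$-complete for $k\ge4$. Completeness is with respect to many-one reductions.

The theorem is the combination of theorems 3.3, 3.7, 4.3 and 4.4.

### 2.2 SYSTEMS

**Definition 2.3** A *system* of dimension $k$ is a relation $p\to p'$ on $\mathbb Z^k$ defined by a Boolean combination of equations $u=v+c$, where $u,v$ are among the $2k$ coordinates and $c\in\mathbb Z$. A *path* is a sequence of steps in $\mathbb Z^k$. A *run* is an infinite path in $\omega^k$.

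For an integer $e$, the *translate* $p+e$ is obtained by adding $e$ to every coordinate. Translates of paths are paths. Hence a run exists iff some infinite path is bounded below.

**Lemma 2.4** $\mathrm{WF}_k$ is many-one equivalent to the set of $k$-dimensional systems that have no run.

**Proof:** Put the matrix of the existential dependency formula in disjunctive normal form, and eliminate the quantifiers from each disjunct as follows. Literals with the same variable on both sides are evaluated. If a bound variable $z$ occurs in an equation $z=u+c$, substitute for it and add the condition $u+c\ge0$. Otherwise $z$ occurs only in negated equations and lower bounds. A large $z$ satisfies these, so they can be deleted.

What remains consists of equations, negated equations and lower bounds. Deleting the lower bounds gives a system. Every infinite dependency chain is a run of it, and every run becomes a dependency chain when translated far enough upwards.

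Conversely, a system can be written as a constraint $c$. It is then the dependency relation of $F_r(\boldsymbol v)\equiv\mathit{max}\{\!|r(\boldsymbol w)\mid\boldsymbol w;\ c(\boldsymbol v,\boldsymbol w)|\!\}$. □

Adding an unconstrained coordinate reduces $\mathrm{WF}_k$ to $\mathrm{WF}_{k+1}$. Every $\mathrm{WF}_k$ is in $\Pi^1_1$ by its definition.

We use the decidability of Presburger arithmetic and the theorem of Ginsburg and Spanier (1966). It says that the Presburger definable sets are, effectively, the finite unions of *linear sets* $v_0+\omega v_1+\dots+\omega v_l$. The vectors $v_1,\dots,v_l$ are called *periods*.

## 3 UPPER BOUNDS

Think of the coordinates as tokens on a line. While they are far apart, the system cannot tell one position from another, and its behavior is simple. We first summarize this behavior by a Presburger formula. We then study what happens from one encounter of tokens to the next.

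### 3.1 EXCURSIONS

Fix a system of dimension $k\in\{2,3\}$, and an integer $K\ge1$ exceeding the absolute values of its constants. A *token* of a path is one coordinate at one time. Two tokens are *neighbors* if their times are equal or consecutive. Neighbors are *linked* if their values differ by at most $K$. We shall often use the following observation.

> **(S)** A path remains a path if its tokens are changed so that every difference between neighbors either is unchanged, or has absolute value at least $K$ both before and after.

Let $L=2K(k!+1)$. A point is *spread* if its coordinates differ pairwise by more than $L$. Otherwise it is a *wall point*. An *excursion* is a path of positive length between wall points, all of whose inner points are spread.

Along a path of spread points, a token is linked to at most one earlier and one later token. The links therefore divide the tokens into chains, which we call *threads*. Threads keep their order for as long as they coexist. The threads of an excursion are those of its inner part.

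A *move* is a map $u\mapsto\pi u+g$, with $\pi$ a permutation of coordinates and $g\in\mathbb Z^k$, such that $u\to\pi u+g$ whenever the coordinates of $u$ are far enough apart. Every step between spread points is an instance of a move: choose $\pi$ to extend the links and apply (S). If all $k$ threads continue through the step, we call the step and its move *small*. By (S), a small move gives a valid step whenever the coordinates are at least $2K$ apart both before and after it.

A *loop* is a nonempty sequence of moves whose composition has the form $u\mapsto u+g$. We call $g$ its *effect*. The permutations of the moves generate a finite group. Hence any nonempty sequence of moves can be *completed* to a loop by appending boundedly many moves from a fixed finite set.

**Lemma 3.1** If some run consists of spread points, then some loop has effect $g\ge0$. If such a loop exists, there is a computable run. Its existence is decidable.

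**Proof:** Write the run as $u_t=\pi_t(u_0+g_t)$, where $\pi_t$ is the product of the first $t$ permutations. The $g_t$ are bounded below. By Dickson's lemma there are $t<t'$ with $\pi_t=\pi_{t'}$ and $g_t\le g_{t'}$, which gives the loop.

Such a loop can be repeated forever from a point whose coordinates are large, far apart, and ordered like those of $g$.

For each $\pi$, the set of $g$ that form a move with $\pi$ is Presburger definable. Finite unions of linear sets are effectively closed under unions, sums and generated submonoids. Kleene's construction, applied to the finite graph of permutations, therefore computes the set of effects of loops. □

**Lemma 3.2** One can compute a Presburger definable relation $M$ on the wall points of $\omega^k$, closed under upward translation, such that

(a) every pair in $M$ is connected by an excursion in $\omega^k$;

(b) every pair connected by an excursion in $\omega^k$ is in the transitive closure of $M$.

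**Proof:** Call a loop of at most $k!$ small moves a *cycle*. There are finitely many cycles. A *block* is a single step, or any number of repetitions of one cycle. Let $M$ consist of the pairs connected by an excursion in $\omega^k$ with at most $B$ blocks, where $B$ is determined below. The points in a block depend linearly on the number of repetitions made so far, so $M$ is Presburger definable.

We prove (b) by induction on the length $n$ of an excursion from $p$ to $p'$. If some path of length $n$ in $\omega^k$ from $p$ to $p'$ has an inner wall point, split that path into shorter excursions. We may thus assume that *all* such paths are excursions. Choose one with the fewest threads.

Suppose a thread contains no token at time $1$ or $n-1$. By (S) it can be shifted by one unit. Shift it repeatedly, downwards if it is the highest token throughout its life and upwards otherwise. The path stays in $\omega^k$, so it remains an excursion. By minimality no new link appears, so the shifting can always go on. But eventually the thread comes within $L$ of a simultaneous token, which is a contradiction.

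So every thread that ends before time $n-1$ starts at time 1. Consequently at most $k$ steps between inner points fail to be small. They divide the inner part into at most $k+1$ stretches of small steps.

In each stretch, mark the first and the last point with each of the $k!$ possible orderings of the coordinates. If at least $k!$ steps lie between consecutive marks, then some ordering repeats, and these steps contain a cycle. Cut it out and treat it as follows.

- If its effect on the lowest thread is nonnegative, rotate it so that this thread never goes below its initial value. Reinsert it at an earlier mark with the matching ordering.
- Otherwise, rotate it so that this thread never goes below its final value. Reinsert it at a later mark with the matching ordering.

At each mark, keep equal cycles together in one block. Reinserted steps no longer count as lying between marks.

This operation makes no coordinate negative. Every new point differs from an old one by at most $k!K$ in each thread, so its coordinates are at least $2K$ apart. The result is therefore a path in $\omega^k$ with the same length and ends, and so it is again an excursion. We repeat the operation until fewer than $k!$ steps lie between consecutive marks. The number of blocks is then bounded in terms of $k$ and the number of cycles. Let $B$ be this bound. □

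### 3.2 BINARY RELATIONS

**Theorem 3.3** $\mathrm{WF}_k$ is decidable for $k\le2$.

**Proof:** Let $k=2$. Up to translation there are finitely many wall points. For representatives $p,p'$, the set

$$E(p,p')=\{e\mid \exists t\ M(p+t,\ p'+t+e)\}$$

is Presburger definable. Regard its elements as weights of edges from $p$ to $p'$.

A run with infinitely many wall points passes from some $p$ to $p+e$ with $e\ge0$. By lemma 3.2 the weighted graph then has a closed walk of nonnegative weight, and hence a simple one. Conversely, repeating such a walk gives an infinite path that is bounded below. The existence of such a simple walk is a Presburger sentence.

Runs with finitely many wall points are covered by lemma 3.1. □

### 3.3 TERNARY RELATIONS

Let $k=3$. The existence of a *computable* run is a $\Sigma^0_3$ condition. We show that when there is no computable run, the search for a run can be confined to a finitely branching, recursively enumerable graph.

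The absence of a computable run has three immediate consequences.

- Every run has infinitely many wall points, by lemma 3.1.
- No path of positive length leads from $p$ to $p+e$ with $e\ge0$. Hence the *diameter* $d(p)=\max p-\min p$ tends to infinity along every run.
- There is no *recurrent set*, by which we mean a nonempty recursively enumerable $X\subseteq\omega^3$ such that from each of its points a path of positive length in $\omega^3$ leads to $X$.

From now on restrict $M$ to points of diameter greater than $10L$. Such a wall point consists of a *low* and a *high cluster*, one of which is a pair of tokens at distance at most $L$. Its *sort* records which coordinates form the pair, their difference, and whether the pair is low or high. There are finitely many sorts. The point is determined by its sort, its diameter $d$ and its minimum $f$.

For each pair of sorts, write $M$ as a finite union of linear sets of quadruples $(d,f,d',f')\in\omega^4$. We call these sets *pieces*. We may add $(0,1,0,1)$ to the periods of every piece. Each step of an $M$-path is understood to be labeled with a piece containing it.

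A piece is *lifting* if it has a period $(0,0,0,b)$ with $b>0$. It is *widening* if it is not lifting but has a period $(0,0,a,b)$ with $a>0$. All other pieces are finitely branching.

For a widening piece $\Lambda$, fix such a period with $b/a$ maximal, and put

$$J(p)=af(p)-bd(p).$$

By maximality, $J$ is bounded above on the $\Lambda$-successors of any given $p$. If there are such successors, we can compute the maximum $I_\Lambda(p)$ of $J$ on them.

**Definition 3.4** A step from $p$ to $p'$ in a widening piece $\Lambda$ is *useful* if some $M$-path from $p'$ ends with a $\Lambda$-step to a point $p''$ such that $d(p'')\equiv d(p')\pmod a$ and $J(p'')\ge I_\Lambda(p)$. Steps in finitely branching pieces are useful. Lifting steps are not.

Usefulness is recursively enumerable, uniformly in the system.

**Lemma 3.5** Suppose there is no computable run. Then only finitely many useful steps leave any given point. On an infinite $M$-path, all but finitely many of the non-lifting steps are useful.

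**Proof:** Fix a widening piece $\Lambda$, a residue $c$ modulo $a$, and $I\in\mathbb Z\cup\{-\infty\}$. Let $X$ be the set of points in $\omega^3$ of the target sort of $\Lambda$ with $d\equiv c$ and $J\ge I$. We claim that the following is impossible.

> **(†)** For every $x\in X$ there is an $x^*$ of the same sort, with $d(x^*)\equiv c$, $d(x^*)\ge d(x)$ and $J(x^*)\le J(x)$, from which some $M$-path ends with a $\Lambda$-step into $X$.

Assume (†). As $X$ is nonempty, some $M$-path ends with a $\Lambda$-step into a point $x\in X$. Search for $x^*$ and its path. Add the period $(0,0,a,b)$ to our last step until its target has diameter $d(x^*)$. This leaves $J$ unchanged, so the new target is an upward translate of $x^*$. Append the corresponding translate of the path from $x^*$, which again ends with a $\Lambda$-step into $X$. Repeating this and filling in excursions gives a computable run. The claim follows.

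Suppose $p$ has infinitely many useful $\Lambda$-successors. Since $\Lambda$ is not lifting, their diameters are unbounded within some residue class $c$. These successors serve as the points $x^*$ in (†), with $I=I_\Lambda(p)$. This proves the first assertion.

Now suppose an infinite $M$-path has infinitely many $\Lambda$-steps into the class $c$. Let $I$ be the limit inferior of $J$ on their targets. Their diameters tend to infinity. So if $I<+\infty$, these targets serve as the points $x^*$ in (†). Hence $J$ tends to $+\infty$ on them, and all these steps are useful. There are only finitely many pairs $(\Lambda,c)$. □

It remains to exclude lifting steps. The idea is that a system able to lift both clusters by an arbitrary amount can also move one token relative to the other two. This freedom allows a wide configuration to imitate a narrower one, so that a finite part of a run can be repeated forever.

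**Lemma 3.6** If there is no computable run, then every infinite $M$-path has only finitely many lifting steps.

**Proof:** Suppose $p_0,p_1,\dots$ has infinitely many lifting steps. For each $t$, fix an excursion in $\omega^3$ from $p_t$ to $p_{t+1}$. If step $t$ is lifting, also fix excursions in $\omega^3$ from $p_t$ to $p_{t+1}+e$ for infinitely many $e>0$, and call them its *lifts*. After a lifting step, any finite continuation in $\mathbb Z^3$ can be raised as far as we like by choosing a lift.

Write $p^\Delta$ for $p$ with its high cluster raised by $\Delta$. "Late" will mean "for all sufficiently large $t$".

In an excursion from $p$ to $p'$, call a cluster of $p$ *joined* to a cluster of $p'$ if some thread is linked to both. If the excursion has length one, this means that the clusters are linked directly. A thread is linked to at most one cluster at each end, and threads keep their order. Hence every excursion is of one of the following kinds.

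- *Free at the end:* some cluster of $p'$ is joined to nothing.
- *Free at the start:* some cluster of $p$ is joined to nothing.
- *Parallel:* low is joined to low and high to high, and there are no other joins.
- *Crossing:* three threads run through the whole inner part. The outer ones join low to low and high to high. The middle one joins low to high, or high to low.

**Step 1: late excursions and lifts are not free.** By (S), a cluster joined to nothing can be shifted outwards, together with the threads linked to it, by any sufficiently large amount.

Suppose infinitely many steps have an excursion or lift that is free at the end. We may assume that their targets have the same sort $\sigma$. Let $X$ be the set of points that have a lifting $M$-step followed by a path in $\mathbb Z^3$ that ends with an excursion, free at the end, into the sort $\sigma$. This set is recursively enumerable and closed under upward translation. It contains every $p_t$ whose step is lifting.

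Given a point of $X$, alter the last excursion so that it ends at a translate of a late $p_t$ of sort $\sigma$. Continue from there to the source of the next lifting step. Lifting the first step far enough puts the whole path in $\omega^3$ and its end in $X$. So $X$ is recurrent, a contradiction.

Given $m\ge1$, call step $t$ *$m$-forgetful* if, for all large multiples $\Delta$ of $m$, a path leads from $p_t^\Delta$ to a translate of $p_{t+1}$. Only finitely many steps are $m$-forgetful. Otherwise, choose such a $t$ for which the sort and the diameter modulo $m$ of $p_t$ recur together infinitely often. Choose a lifting step $l>t$. From $p_{l+1}$ we can reach a translate of some $p_t^\Delta$ with $\Delta$ a large multiple of $m$, then a translate of $p_{t+1}$, and then one of $p_l$. Lifting gives a path from $p_l$ to $p_l+e$ with $e\ge0$, a contradiction.

A step with an excursion or lift that is free at the start is 1-forgetful. This completes step 1.

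**Step 2: stretching parallel excursions.** There is a constant $C_0$ with the following property. If a parallel excursion in $\omega^3$ leads from $p$ to $p'$, then for all but at most $C_0$ values $\Delta\ge0$ a path in $\omega^3$ leads from $p^\Delta$ to $(p')^\Delta$.

To see this, raise the high clusters and the threads linked to them by $\Delta$. Keep the low clusters and the threads linked to them fixed. Shift all remaining threads far upwards. Condition (S) can fail only for a raised token that originally lay below a fixed neighbor, and each such pair excludes fewer than $2K$ values of $\Delta$.

The number of these pairs is bounded. Boundedly many involve $p$ or $p'$. For the others, choose one low-to-low and one high-to-high thread. Every raised thread lies above the first, and every fixed thread lies below the second. At most four further threads are linked to clusters. They live at disjoint times, so any two of them contain at most one pair of neighbors.

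**Step 3: consequences of a lift.** Fix a late lifting step $t$. Each lift is parallel or crossing, so two of its threads are displaced by $e+O(1)$. In a crossing lift all three are. For large $e$, completing its moves to a loop would then give a nonnegative effect, contrary to lemma 3.1. Thus almost all lifts are parallel. Since each excludes at most $C_0$ values of $\Delta$, we obtain:

> **(‡)** For all but at most $C_0$ values $\Delta\ge0$, there are infinitely many $e>0$ with a path in $\omega^3$ from $p_t^\Delta$ to $p_{t+1}^\Delta+e$.

We also claim that there is a *flat* loop, that is, one whose effect has exactly two equal coordinates.

Suppose first that some move has a coordinate $g_i$ with $|g_i|\ge K$. By (S), we may replace $g_i$ by any integer of absolute value at least $K$. Twelve copies of the move form a loop. Changing $g_i$ in the first and seventh copies gives one coordinate of the effect any value we wish, and leaves the others fixed. This yields a flat loop.

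Otherwise there are finitely many moves. Assume that no loop is flat. Regard sequences of moves as walks from the identity in the finite graph of reachable permutations, weighted by the displacements of the three threads. Completing the lifts gives closed walks in which two coordinates of the weight are $e+O(1)$. For infinitely many $e$ these are the same two coordinates, say the first two.

The projections of the weights of the simple closed walks to these two coordinates generate a closed rational cone, which must contain $(1,1)$. So some nonnegative integer combination of simple closed walks has weight $(h,h,h')$ with $h>0$.

For every reachable permutation $\pi\ne\mathrm{id}$, choose a sequence of moves with product $\pi$, and repeat it as often as the order of $\pi$. This is a loop through $\pi$ whose effect is fixed by $\pi$. The effect has two equal coordinates, and hence three. Concatenate these loops and attach the simple closed walks at the appropriate vertices. We obtain loops with effects

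$$(c,c,c)+i\,(h,h,h')\qquad(i=1,2,\dots)$$

for some fixed $c$. They are flat if $h'\ne h$, and eventually nonnegative if $h'=h$. Both are contradictions, and the claim is proved.

**Step 4: stretching crossing excursions.** The *gaps* $(\gamma_1,\gamma_2)$ of a spread point are the differences between its consecutive coordinates in increasing order. At points with large gaps, a loop changes the gaps by a vector that depends only on the ordering of the coordinates. For a flat loop this vector is a positive multiple of one of the six vectors $w$ in the table below.

Suppose that, at the same ordering, another loop changes the gaps by $v=(\alpha,-\beta)$ with $\alpha,\beta>0$. Then the cone spanned by $v$ and $w$ contains $(j,-1)$ for an *integer* $j\ge0$:

| $w$ | $j$ |
|---|---|
| $(1,0)$ or $(0,1)$ | $\lceil\alpha/\beta\rceil$ |
| $(-1,0)$ or $(0,-1)$ | $0$ |
| $(1,-1)$ | $1$ |
| $(-1,1)$ | $0$ if $\alpha<\beta$, and $\lceil\alpha/\beta\rceil$ otherwise |

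Choose $m$ so that, for every ordering at which such a $v$ exists, some fixed loop changes the gaps by $(jm,-m)$ for an integer $j\ge0$. Require the same with the roles of the two gaps exchanged. Choose $H>L+2K$ so that these finitely many loops can be applied whenever both gaps are at least $H$.

Consider a late step $t$ whose excursion is crossing. By symmetry, assume $\gamma_1\le L+2K$ at its first inner point and $\gamma_2\le L+2K$ at its last. Let $u$ be the first inner point with $\gamma_1\ge H$. Then $\gamma_1\le H+2K$ at $u$. The fixed excursions together form a run, so the diameter is as large as we like throughout this excursion. Hence $\gamma_2$ is large at $u$, and $\gamma_1$ is large at the last inner point. The moves after $u$, completed to a loop, therefore provide a vector $v$ for the ordering of $u$.

Let $\Delta\ge0$ be a multiple of $m$. Starting at $p_t^\Delta$, follow the excursion up to $u$ with the top thread raised by $\Delta$. Apply the chosen loop $\Delta/m$ times. Up to translation, we are now at $u$ with the bottom thread lowered by $j\Delta$. Following the rest of the excursion leads to a translate of $p_{t+1}^{j\Delta}$. Late steps are not $m$-forgetful, so $j\ge1$.

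**Step 5: repetition.** Choose late lifting steps $l<l'$ such that $p_{l'}$ is a translate of $p_l^\delta$, with $\delta\ge0$ a multiple of $m$. Let $\Delta$ be a multiple of $m$ above a suitable bound $\Delta_0$. By steps 2 and 4, a path leads from $p_{l+1}^\Delta$ to a translate of $p_l^{\delta+j\Delta}$, for some integer $j\ge1$. By (‡), a path in $\omega^3$ then leads from $p_l^\Delta$ to an upward translate of $p_l^{\delta+j\Delta}$. So

$$\{p_l^\Delta+e\mid \Delta\ge\Delta_0,\ m\text{ divides }\Delta,\ e\ge0\}$$

is a recurrent set, a contradiction. □

**Theorem 3.7** $\mathrm{WF}_3$ is in $\Pi^0_3$.

**Proof:** We claim that a run exists iff one of the following holds.

(i) There is a computable run.

(ii) There is a point from which, for every $n$, there is an $M$-path of $n$ useful steps.

Both conditions are $\Sigma^0_3$. To prove the claim we may assume that (i) fails.

If there is a run, cut it at its wall points and apply lemma 3.2. Diameters tend to infinity on the resulting sequence, so a tail of it is an $M$-path for the restricted relation. Lemmas 3.5 and 3.6 give (ii).

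Conversely, the useful steps form a finitely branching graph by lemma 3.5. So (ii) yields a run by König's lemma. □

## 4 LOWER BOUNDS

We store a number as the distance between two tokens, and multiply it by letting three tokens travel at different speeds. The control state travels with them as a residue. The main difficulty is that a run may start at any point, including points that encode nothing.

### 4.1 COMPUTING WITH THREE ARGUMENTS

**Definition 4.1** A *machine* is a finite directed graph whose edges carry instructions on a pair $(f,R)$ of integers with $R\ge1$. The instructions are:

- add $0$, $1$ or $-1$ to $f$ or to $R$;
- multiply or divide $R$ by 2 or by 3;
- subtract $R$ from $f$;
- *guess*, which replaces $R$ by any larger number and may label at most one edge.

An instruction blocks if $R$ would cease to be a positive integer. An infinite computation, from any vertex and any values, is *safe* if $f$ is bounded below.

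**Lemma 4.2** From a machine one can compute a three-dimensional system that has a run iff the machine has a safe infinite computation. Without a guess edge, the system is finitely branching.

**Proof:** We pass through *schemes*. A scheme is a finite directed graph without self-loops, whose edges carry the operations on pairs $(f,n)$ in the table below. Each edge may also carry two constants, which are added to $f$ and $n$ before its operation. Operations other than G block unless $n>0$ and their result is integral.

| Operation | Result | Launch $(x,y,z)$ | Stop condition | New $(b,t)$ |
|---|---|---|---|---|
| A | $(f,\ 3n)$ | $(t,\ b+c,\ t)$ | $y=x+c$ | $(x,z)$ |
| B | $(f,\ 2n/3)$ | $(t+c,\ b,\ b)$ | $x=z+c$ | $(y,z)$ |
| C | $(f+2n/3,\ n/3)$ | $(t,\ t,\ b+c)$ | $z=x+c$ | $(x,y)$ |
| D | $(f-n/2,\ 3n/2)$ | $(b,\ t+c,\ b)$ | $y=z+c$ | $(x,z)$ |
| P | $(f,\ 2n/3)$ | $(t+h+c,\ b,\ b+h)$ | $x=z+c$ | $(y,z-h)$ |
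| G | $(f,\ n+2\tau)$, any $\tau\ge1$ | $(\text{arbitrary},\ b,\ t+h)$ | $x=y+c$ | $(y,z-h)$ |

We call A–D *ordinary*. There is at most one P-edge and one G-edge. The P-edge is preceded only by a D-edge and followed only by the G-edge. The G-edge is preceded only by the P-edge and followed only by ordinary edges, and it carries the constants $(-1,0)$.

*The system.* Choose distinct powers of 10 for $h$ and for the *codes* $c$ of the edges. Let $m$ be 100 times the largest of them. A signed sum of at most nine of these numbers vanishes modulo $m$ only if its terms cancel formally. All congruences below are modulo $m$.

A pair $(f,n)$ is represented by $b=b_0+mf$ and $t=b+mn$, for some offset $b_0$. The *flight step*

$$(x,y,z)\to(x-m,\ y,\ z+2m)$$

is always allowed. For every pair of consecutive edges $e,e'$ there is also a *switch*, allowed when the stop condition of $e$ holds. In a single step it reads off the new $(b,t)$ as prescribed for $e$, adds the constants of $e'$ to the represented pair, launches $e'$, and makes one flight step. Each of these rules is a conjunction of equations of the permitted form.

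Suppose $t-b=mn$ at a launch. For A, B, C, D and P, the edge's own stop condition holds after exactly $n$, $n/3$, $n/3$, $n/2$ and $n/3$ flight steps, respectively. This number must be a positive integer, and the new pair is the result shown in the table. For G, the choice of $x$ allows any duration $\tau\ge1$. Tokens move linearly, and at a launch or stop none is below the current $b$. Thus a safe infinite computation of the scheme gives an infinite path that is bounded below.

*Arbitrary runs.* A run has infinitely many switches, because flight steps lower $x$. Call the part between two switches a *flight*, of the kind that was launched. Its *error* $\varepsilon$ is the residue of $t-b$ at the launch.

Every tail of a run contains an ordinary flight. Otherwise, from some time on only D-stops launching P and P-stops launching G occur. After a P-launch we have $z-y\equiv h$. This is preserved by P-stops and excludes D-stops. So eventually only P-stops occur. Each lowers $y$ by $m$ and nothing raises $y$, which is impossible.

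Let $c_P$ be the code of P. We claim that every flight after the first ordinary one satisfies the following, where $c$ is the code of the stop that launched it.

1. If it is ordinary, $\varepsilon$ is a signed sum of at most four terms from $c,c_P,h$.
2. If it is a P-flight, $\varepsilon\in\{0,\pm c\}$.
3. If it is a G-flight, $z-y$ is congruent to $0$, $\pm c_P$ or $h$.

In an ordinary flight two tokens are congruent, whatever the error. If it ends by a stop with code $c$, then all differences are congruent to $0$ or $\pm c$. The next flight therefore satisfies the claim.

In a P-flight the differences are, up to sign, $h$, $c_P+\varepsilon$ and $c_P+\varepsilon+h$. Under (2), it can end only if $\varepsilon=0$, and only by its own stop. The next flight has $z-y\equiv h$.

Under (3), a G-flight cannot end by a D-stop, and a P-stop preserves $z-y$ modulo $m$. Any other stop, with code $c$, has $x$ at distance $c$ from $y$ or $z$. It launches an ordinary flight that satisfies (1). This proves the claim.

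Now take an ordinary flight that satisfies (1), with its own code $c'$. Its third token differs from the congruent two by $c'\pm\varepsilon$. For the flight to end, this must be congruent to a code or its negative. Since $c'\notin\{c,c_P,h\}$, this forces $\varepsilon=0$, and the stop is the flight's own.

Hence eventually all ordinary flights and P-flights have error 0 and end by their own stops. From then on, G-flights have $z-y\equiv h$. An ordinary stop in a G-flight would leave the error $h$ or $c\pm h$, which is not 0. So every series of G-flights ends by the G-stop.

A tail of the run therefore follows a safe computation of the scheme, except that G may be executed several times in a row.

*From machines to schemes.* Represent $R$ by $n=2R$, and compose operations from left to right. The word AC adds $2n$ to $f$. The word DB subtracts $n/2$ from $f$ and requires $n$ to be even. Both preserve $n$. Consequently

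$$\mathrm V=\mathrm C(\mathrm{DB})^4:\ (f,n)\mapsto(f,n/3),\qquad \mathrm W=\mathrm{AC}(\mathrm{DB})^3\mathrm D:\ (f,n)\mapsto(f,3n/2).$$

Here V succeeds iff 6 divides $n$, and W succeeds iff $n$ is even. The word AV changes nothing and blocks for odd $n$. Put AV in front of every instruction, and translate the instructions as follows.

| Instruction | Word |
|---|---|
| additions | AV, with constants on its first edge |
| multiply by 3, by 2 | A, AB |
| divide by 3, by 2 | V, WV |
| subtract $R$ from $f$ | DB |
| guess | WPG, followed by adding 1 to $f$ |

Within each word, $f$ stays at or above the smaller of its initial and final values, minus 1. So safety is preserved.

If G is repeated, the guess still increases $R$, but it also lowers $f$. No instruction tests $f$, so we can omit these losses and obtain a safe computation of the machine. □

Machines can execute counter programs by the two encodings of Minsky (1967). Write $R=2^a3^{a'}u$ with $u$ prime to 6. The exponents $a,a'$ serve as two counters. To check that $q\in\{2,3\}$ does not divide $R$, add some $i$ with $0<i<q$, divide by $q$, multiply by $q$, and subtract $i$.

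These two counters in turn simulate any fixed number of counters, stored as the exponents of the first few primes in $a$, with $a'=0$. The remaining factor of $a$ and the factor $u$ are preserved. Each simulated instruction consists of finitely many successive loops, each of which counts a counter down. We precede it by the test that $a>0$ and $a'=0$. Thus, from any vertex and any $R$, the simulation either blocks or reaches a proper simulated configuration.

We also use that every primitive recursive function is computed by a LOOP program (Meyer & Ritchie 1967). If each loop has its own counter, such a program terminates from every control state and all counter values.

### 4.2 THE REDUCTIONS

**Theorem 4.3** $\mathrm{WF}_3$ is $\Pi^0_3$-hard.

**Proof:** Every $\Sigma^0_3$ set $Z$ can be written as

$$e\in Z\iff\text{for some } j \text{ there are infinitely many } l \text{ with } Q(e,j,l),$$

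where $Q$ is primitive recursive (see Rogers 1967). Fix a primitive recursive bijection between numbers and pairs. The least $R$ that stores $i$ in the first simulated counter and 0 in the others is $R_i=2^{2^i}$. Given $e$, let a machine repeat the following round.

1. Check that all simulated counters except the first are 0. Let the first contain $i$, coding the pair $(j,l)$. Block unless $Q(e,j,l)$.
2. Subtract $j$ from $f$, and add it back.
3. Add $R_i$ to $f$. Restore the counters, and thereby $R$.
4. Subtract $R$ from $f$.
5. Guess.

Steps 1–3 are implemented by LOOP programs that change $f$ in unit steps. Therefore every infinite computation goes through infinitely many complete rounds.

A round changes $f$ by $R_i-R\le0$. In a safe computation we must eventually have $R=R_i$ in every round. Since the guess increases $R$, the numbers $i$ then increase strictly. Step 2 forces the numbers $j$ to be bounded. So one $j$ occurs with infinitely many $l$, and $e\in Z$.

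Conversely, if $e\in Z$, guess the numbers $R_i$ that belong to a witness $j$ in increasing order. This computation is safe. Lemmas 4.2 and 2.4 complete the reduction. □

Undecidability at arity three does not require infinitely many parents. Consider the machine without a guess that repeatedly checks that a given Turing machine does not halt within $i$ steps, and then increments $i$. It has a safe infinite computation iff that Turing machine never halts.

**Theorem 4.4** $\mathrm{WF}_k$ is $\Pi^1_1$-complete for $k\ge4$.

**Proof:** By Kleene's normal form theorem, every $\Pi^1_1$ set reduces to well-foundedness of a uniformly computable family of trees $T\subseteq\omega^{<\omega}$ (Rogers 1967). Let every number code a finite sequence.

Given $T$, let a machine with $\sigma$ in its first counter repeat the following round. It clears the other counters, and counts the second one up to a nondeterministically chosen value, coding a pair $(i,l)$. It blocks unless the decision procedure for $T$ accepts $\sigma i$ within $l$ steps. It replaces $\sigma$ by $\sigma i$, clears the other counters, and returns to the start along an edge that adds 0. The machine has no guess and never changes $f$.

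Apply lemma 4.2, and let $e^*$ be the last scheme edge in the translation of the return edge. Add a fourth coordinate. It decreases by 1 in every step, except in the switches that use the stop of $e^*$, where its new value is unconstrained.

A run must use these switches infinitely often. By the proof of lemma 4.2, a tail of the run then simulates infinitely many complete rounds, and these give an infinite branch of $T$. Conversely, an infinite branch gives a run if the fourth coordinate is reset each time to a value exceeding the length of the next round. □

## 5 DEFINABLE DISTRIBUTIONS

The proof of theorem 5.1 of Jaeger (1998) shows that recursive networks can evaluate sentences of arithmetic. The preceding construction lets us determine how much further they reach.

**Definition 5.1** Let $S$ be a finite relational vocabulary. A distribution $\mu$ on the $S$-structures over $\omega$ is *hyperarithmetical* if the set

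$$H_\mu=\{(\phi,q)\mid \phi\text{ a conjunction of ground literals},\ q\in\mathbb Q,\ q<\mu(\phi)\}$$

is $\Delta^1_1$.

**Theorem 5.2** A distribution $\mu$ is hyperarithmetical iff it is the marginal on $S$ of $P^N_\omega$ for a well-founded recursive RBN $N$, over a vocabulary containing $S$, whose combination functions are among maximum and noisy-or. The network can be chosen to use only maximum, and to use recursion only on relations of arity at most four.

**Proof:** Let $N$ be given. Code the numbers $U_\alpha$ of section 2.1 by one sequence $U$ of fair bits. The value of a probability formula is arithmetical in the structure, uniformly in its arguments. So the sampled structure is the unique solution of a condition that is arithmetical in it and $U$. The event that it satisfies $\phi$ is therefore $\Delta^1_1$, uniformly in $\phi$.

We use the theorem of Sacks and Tanaka (see Kechris 1973): if $A\subseteq\omega\times2^\omega$ is $\Pi^1_1$, then so is the set of $(n,q)$ such that the section $A_n$ has measure greater than $q$. Applied to our events and their complements, it shows that both $\mu(\phi)>q$ and $\mu(\phi)<q$ are $\Pi^1_1$. Since $\mu(\phi)\le q$ iff $\mu(\phi)<q'$ for all rational $q'>q$, the set $H_\mu$ is $\Delta^1_1$.

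Conversely, let $H=H_\mu$ be $\Delta^1_1$, coded as a set of numbers. By Kleene's characterization of the $\Delta^1_1$ sets, membership in $H$ is expressed by a uniformly computable sequence of infinitary propositional sentences (see Ash & Knight 2000). Rewrite these using infinitary NOR as the only connective. We obtain a computable well-founded tree $T$, containing all sequences $\langle n\rangle$, with the following property. If a node is called *true* when none of its children is true, then $n\in H$ iff $\langle n\rangle$ is true.

Let $\to$ be the system of theorem 4.4 for $T$. It has no run. Let $\rho(\boldsymbol v)$ be the indicator of the stop condition of $e^*$, which can be expressed with *max*. Define the well-founded formula

$$F_r(\boldsymbol v)\equiv\rho(\boldsymbol v)\,(1-F(\boldsymbol v))+(1-\rho(\boldsymbol v))\,F(\boldsymbol v),\qquad F(\boldsymbol v)\equiv\mathit{max}\{\!|r(\boldsymbol w)\mid\boldsymbol w;\ \boldsymbol v\to\boldsymbol w|\!\}.$$

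Call a point a *$\sigma$-point* if it satisfies $\rho$ and its pair $(b,t)$ represents, with $b_0=0$, the value $f=1$ and the least $R$ that stores $\sigma$. Its fourth coordinate is arbitrary.

A path from a $\sigma$-point that passes a stop without switching never meets another stop condition. All other paths from it simulate the machine. Hence the first points satisfying $\rho$ that can be reached from a $\sigma$-point are $\sigma i$-points for children $\sigma i$ of $\sigma$, and one is reached for every child. At all points that do not satisfy $\rho$, the relation $r$ is the disjunction of its values at the successors. By induction on $T$, it holds at a $\sigma$-point iff $\sigma$ is true.

We now use two facts from Jaeger (1998). Addition and multiplication are definable by well-founded recursion on ternary relations (proof of theorem 5.1 there). First-order formulas can be expressed as probability formulas with *max* (lemma 2.6 there, whose proof also applies to $\omega$). Since an $\langle n\rangle$-point can be computed from $n$, the set $H$ is first-order definable from $r$ and arithmetic.

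Finally, add a unary relation *coin* with probability formula $1/2$, and read it as the binary expansion of a uniform real $\xi$. Enumerate the ground $S$-atoms computably as $\alpha_0,\alpha_1,\dots$. For each $n$, divide $[0,1)$ into consecutive half-open intervals, one for each truth assignment to $\alpha_0,\dots,\alpha_n$ in lexicographic order, with lengths given by $\mu$. These partitions refine one another.

Declare $\alpha_n$ true iff $\xi$ lies in an interval whose assignment makes it true. The resulting structure has distribution $\mu$. The condition is arithmetical in $H$ and *coin*, uniformly in $n$. So each symbol of $S$ can be given a non-recursive probability formula that expresses it. □

## 6 RELATED WORK AND CONCLUSION

Recursive RBNs are due to Jaeger (1997) and are developed further in Jaeger (2001). The question answered here is from section 5 of Jaeger (1998). Well-foundedness is also the condition under which Wu et al. (2018) define their measure-theoretic Bayesian networks. We know of no earlier classification of the problem by arity, and of no earlier characterization like theorem 5.2.

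The closest results concern termination of programs from all initial states, surveyed by Ben-Amram et al. (2025). Blondel et al. (2001) proved undecidability of mortality for counter machines and for piecewise affine maps. Ben-Amram (2013) obtained $\Pi^0_2$-completeness for such maps on $\mathbb Z^2$; these maps can multiply and compare numbers in one step. Ben-Amram (2008) proved undecidability for difference inequalities attached to a control-flow graph. Demri and Gascon (2009) studied how the number of variables affects temporal logics with difference constraints, where control and recurrence are expressed by the logic. Each of these settings has resources that the systems of definition 2.3 lack.

Several of our tools have a history. Multiplication by signals of different speeds is familiar from signal machines (Durand-Lose 2005), and control by residues goes back to Conway (1972). The fourth coordinate in theorem 4.4 is the usual translation of fairness into countable nondeterminism (Apt & Plotkin 1986). Lemma 3.2 follows the idea of flattening counter systems (Leroux & Sutre 2004), and recurrent sets are a standard witness of non-termination. What is new is the simulation within three arguments that works from arbitrary initial points, and the matching analysis of section 3.3.

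The upper bounds rely on translation invariance and on the absence of an order. We do not claim them for constraint languages with constants or $<$, although the lower bounds carry over. In Jaeger's language, well-foundedness can be checked mechanically as long as recursion is confined to unary and binary relations. From arity three on, there is no sound and complete effective proof system for either well-foundedness or its failure.
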